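# Hardness of Cosparse Recovery with Non-Tight Frames under the D-RIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transform domain iterative hard thresholding (TDIHT) recovers a signal with $k$ non-zero coefficients under a frame $\Omega$ of condition number $\kappa$, provided that the measurement matrix has the D-RIP for $[\Omega^\dagger,\Omega^*]$ with $\delta_{4k}<1/(2\kappa)$. Its error bound amplifies adversarial noise by a factor of order $\kappa$. Exhaustive search depends on $\kappa$ in neither respect. We ask how much of this dependence an efficient algorithm must keep, for worst-case frames and measurement matrices.

For all constants $\kappa$ and $\delta\le 1/(2\kappa)$, we show that the best noise factor attainable in polynomial time under $\delta_{4k}\le\delta$ is $\Theta(1+\kappa\sqrt\delta)$, unless P = NP. Thus, at the edge of the TDIHT condition, the factor $\kappa$ can be lowered to $\sqrt\kappa$ and no further. The lower bound allows arbitrary estimates and holds when just one sample of the signal is missing. We also show that, unless NP = RP, the condition cannot be relaxed to $\delta_{4k}\le\kappa^{-1}\log^\zeta\kappa$ for any $\zeta>0$, even without noise. In this second result $\kappa$ grows with the dimension.

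## 1. Introduction

Recovering a signal from incomplete measurements requires a model. In the cosparse analysis model [2], a signal $x\in\mathbb R^d$ satisfies $\|\Omega x\|_0\le k$ for a known operator $\Omega\in\mathbb R^{p\times d}$. We observe
$$y=Mx+e,$$
where the noise is either adversarial with $\|e\|\le\varepsilon$, or white Gaussian with variance $\sigma^2$. Throughout, $\Omega$ is a frame with smallest and largest singular values $0<A\le B$, and $D=\Omega^\dagger$.

The standard relaxation is analysis $\ell_1$-minimization:
$$\hat x\in\arg\min_{\tilde x}\|\Omega\tilde x\|_1\quad\text{s.t.}\quad\|y-M\tilde x\|\le\varepsilon.\tag{1}$$
It was analyzed for tight frames in [3]. The guarantees for general frames in [4, 5] need a restricted isometry order, or a number of Gaussian measurements, that grows with $B/A$. Giryes [1] introduced a greedy alternative, TDIHT, and studied it under the following form of the D-RIP.

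**Definition 1.1 (D-RIP for $[D,\Omega^*]$ [1, 3]).** The constant $\delta_s$ is the least number such that
$$(1-\delta_s)\|z\|^2\le\|Mz\|^2\le(1+\delta_s)\|z\|^2$$
for all $z=D\alpha+\Omega^*\beta$ with $\|\alpha\|_0+\|\beta\|_0\le s$.

It is shown in [1] that TDIHT is stable if $\delta_{4k}<A/(2B)$. When this holds with a fixed margin, the bounds for the two types of noise are
$$\|\hat x-x\|=O\Big(\frac BA\,\varepsilon\Big),\qquad E\|\hat x-x\|^2=O\Big(\frac{B^2}{A^2}\,k\log(p)\,\sigma^2\Big).\tag{2}$$
So $B/A$ enters both the condition and the error. With unlimited time it is needed in neither. Any $\hat x$ with $\|\Omega\hat x\|_0\le k$ and $\|y-M\hat x\|\le\varepsilon$ satisfies $\|\hat x-x\|\le2\varepsilon/\sqrt{1-\delta_{2k}}$.

Known hardness results do not tell us whether efficient algorithms must pay for $B/A$. Cosparse projection is NP-hard [6], but an estimate need not be cosparse. The lower bounds for sparse regression in [7, 8], and the recent condition number barrier under the Small-Set Expansion Hypothesis [9], also require a sparse output. The bounds in [10, 11] allow any output, but rest on average-case conjectures and concern designs of unknown covariance. Kudria and Luo [12] proved that bounded distance decoding is NP-hard, under randomized reductions, at every fixed fraction of the minimum distance. That result guarantees uniqueness of the solution, but no restricted isometry.

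### 1.1 Our Contribution

We say that an algorithm has *noise factor* $\nu$ if it guarantees $\|\hat x-x\|\le\nu\varepsilon$. Our results are collected in the next theorem.

**Theorem 1.2 (Limits of Efficient Recovery with Frames).** *Fix an integer $a\ge4$, and constants $0<\zeta<1$ and $C>0$. There is $c_a>0$, depending only on $a$, such that the following hold.*

1. *Let $\kappa\ge1$ and $0<\delta\le1/(2\kappa)$ be rational constants, and assume $B/A\le\kappa$ and $\delta_{ak}\le\delta$. Then (1) has noise factor $2+29\kappa\sqrt\delta$. Unless P = NP, no deterministic polynomial time algorithm has a noise factor below $\max\{1,c_a\kappa\sqrt\delta\}$ on all such instances.*
2. *Unless NP = RP, no polynomial time algorithm recovers $x$ from $y=Mx$ on all instances with $\delta_{ak}\le\frac AB\log^\zeta\frac BA$.*
3. *For Gaussian noise, unless NP = RP, no polynomial time algorithm achieves $\|\hat x-x\|^2\le p^C(B/A)^{1-\zeta}\sigma^2$ with probability $2/3$ on all instances with $\delta_{ak}\le A/(4B)$.*

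**Remark 1.3.** For $\delta=1/(4\kappa)$, and assuming P ≠ NP, there are three distinct orders for the noise factor. They are $\kappa$ for TDIHT, $\sqrt\kappa$ for the best efficient algorithm, and $1$ for exhaustive search.

**Remark 1.4.** Theorem 1.2 combines Theorems 3.1, 5.1, 5.3 and 5.4. The bound $\nu\ge1$ follows by taking $\Omega=M=I$ and $y=0$. In parts 2 and 3 the ratio $B/A$ grows with $p$. The hard matrices $M$ are constructed, and we claim no lower bound for random $M$.

The main result is the lower bound in part 1. We build a frame whose inverse nearly annihilates a subspace $L$. Noise of relative size $1/\kappa$ then erases the component of the coefficient vector in $L$. One missing sample, of relative size $\sqrt\delta$, has a sign that tells which of two formulas is satisfiable. The unsatisfiability of the other formula is what makes the D-RIP hold. Since the reduction reads only this sign, it applies to estimates of any form.

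### 1.2 Organization

Section 2 fixes the notation and the tools. Section 3 treats the upper bounds. Section 4 builds the frames used in the reductions, and Section 5 proves the lower bounds. Section 6 concludes, and two lemmas are proved in the appendices.

## 2. Notations and Preliminaries

Our conventions are as follows.

- $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. The transpose is $(\cdot)^*$, and $\mathbf 1$ is the all-ones vector.
- $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and $[v]_k$ keeps the $k$ entries of largest magnitude.
- For a subspace $L$, we write $Q$ for the orthogonal projection onto $L$, and $P=I-Q$.
- For $n\le N$, we identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^N$.
- Inputs are rational numbers written in binary. Gaussian observations are read to polynomially many bits. Statements that assume NP ≠ RP also cover randomized algorithms with success probability $2/3$.

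**Lemma 2.1.** *If $z$ and $z'$ lie in the span of the same $s$ columns of $[D,\Omega^*]$, then $|\langle z,(I-M^*M)z'\rangle|\le\delta_s\|z\|\|z'\|$.*

This holds because the compression of the symmetric matrix $I-M^*M$ to that span has spectral norm at most $\delta_s$.

**Lemma 2.2 ([13]).** *Every $u\in\mathbb R^n$ satisfies $\|u\|\le\|u\|_1/\sqrt n+\frac{\sqrt n}4(\max_i|u_i|-\min_i|u_i|)$.*

A *label cover instance* is a bipartite multigraph with a map $\pi_f:[q]\to[q]$ on each edge $f=(u,u')$. A labeling of the vertices satisfies $f$ if $\pi_f$ sends the label of $u$ to the label of $u'$.

**Theorem 2.3 (PCP Theorem with Parallel Repetition [14, 15]).** *For every integer $a\ge1$ there are $q\ge2$ and a polynomial time map from CNF formulas to label cover instances over $[q]$ with the following property. If the formula is satisfiable, some labeling satisfies all the edges. Otherwise, no labeling satisfies more than a fraction $1/(a+1)$ of them.*

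We end with the formal recovery problem.

**Definition 2.4 (Problem $\mathcal P(\kappa,\delta,a)$).** The input is $(\Omega,M,k,y,\varepsilon)$. It is promised that $B/A\le\kappa$, that $\delta_{ak}\le\delta$, and that some $x$ satisfies $\|\Omega x\|_0\le k$ and $\|y-Mx\|\le\varepsilon$. An algorithm has noise factor $\nu$ if its output $\hat x\in\mathbb R^d$ satisfies $\|\hat x-x\|\le\nu\varepsilon$ for every such $x$.

## 3. Recovery in Polynomial Time

### 3.1 Quick Review of TDIHT

With the unit step size analyzed in [1], TDIHT iterates
$$\hat w^{t}=\big[\Omega D\hat w^{t-1}+\Omega M^*(y-MD\hat w^{t-1})\big]_k$$
and returns $D\hat w^t$. The factor $B/A$ in (2) is a real property of this algorithm. Take $\Omega=\mathrm{diag}(1,\kappa)$, $M=I$, $k=1$, $x=(1,0)$ and $e=(0,2/\kappa)$. Every iteration thresholds $\Omega y=(1,2)$, so the output is $(0,2/\kappa)$. The error is at least $\frac\kappa2\|e\|$, although all the D-RIP constants vanish.

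### 3.2 Analysis $\ell_1$-Minimization

The relaxation does better under the same condition. The proof adapts the usual block decomposition argument [3, 13].

**Theorem 3.1 (Stable Recovery by $\ell_1$-Minimization).** *Let $B/A\le\kappa$ and $\delta_{4k}\le\delta\le1/(2\kappa)$. Let $x$ satisfy $\|y-Mx\|\le\varepsilon$, and put $\Delta=\|\Omega x-[\Omega x]_k\|_1$. Then every solution of (1) satisfies*
$$\|\hat x-x\|\le\big(2+29\kappa\sqrt\delta\big)\varepsilon+\frac{10\sqrt\delta}{A\sqrt k}\,\Delta.$$

*Proof:* Let $z=\hat x-x$ and $v=\Omega z$, so that $z=Dv$ and $\|Mz\|\le2\varepsilon$. Sort the entries of $v$ by decreasing magnitude into blocks $S_0,S_1,\dots$ of size $2k$, padding with zeros if needed. Let $T\subset S_0$ hold the $k$ largest entries, and put $R=\sum_{j\ge0}\|v_{S_j}\|$.

The minimality of $\hat x$ gives $\|v_{T'^c}\|_1\le\|v_{T'}\|_1+2\Delta$, where $T'$ holds the $k$ largest entries of $\Omega x$. The same inequality therefore holds for $T$. Let $t$ be the largest magnitude outside $S_0$. Lemma 2.2 and $\|v_{S_0\setminus T}\|_1\ge kt$ give
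$$\sum_{j\ge1}\|v_{S_j}\|\le\frac{\|v_{S_0^c}\|_1+kt/2}{\sqrt{2k}}\le\frac{\|v_{T^c}\|_1}{\sqrt{2k}}.$$
Hence
$$R\le(1+2^{-1/2})\|v_{S_0}\|+\sqrt{2/k}\,\Delta.\tag{3}$$
Next,
$$\|v_{S_0}\|^2=\langle M\Omega^*v_{S_0},Mz\rangle+\sum_{j\ge0}\langle\Omega^*v_{S_0},(I-M^*M)Dv_{S_j}\rangle.\tag{4}$$
By the D-RIP and Lemma 2.1,
$$\|v_{S_0}\|\le2\sqrt{1+\delta}\,B\varepsilon+\kappa\delta R\le2.45B\varepsilon+R/2.$$
Substituting this in (3) yields $R\le29B\varepsilon+10\Delta/\sqrt k$. Finally, Lemma 2.1 gives
$$\|z\|^2=\|Mz\|^2+\sum_{i,j}\langle Dv_{S_i},(I-M^*M)Dv_{S_j}\rangle\le\|Mz\|^2+\delta R^2/A^2,\tag{5}$$
and the claim follows. $\square$

Solving (1) to finite precision takes polynomial time and affects only the constants.

**Remark 3.2.** For Gaussian noise and $\Delta=0$, put $\vartheta=3\sigma\sqrt{\log p}$. In the manner of the Dantzig selector [16], replace the constraint in (1) by
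$$\|\Omega M^*(y-M\tilde x)\|_\infty\le B\vartheta,\qquad\|D^*M^*(y-M\tilde x)\|_\infty\le\vartheta/A.$$
By a union bound, $x$ is feasible with probability at least $1-2p^{-2}$. The first term in (4) is then at most $2\sqrt{2k}B\vartheta\|v_{S_0}\|$, so $R=O(B\vartheta\sqrt k)$. Also, $\|Mz\|^2=\langle v,D^*M^*Mz\rangle\le2\sqrt{2k}R\vartheta/A$. By (5), $\|z\|^2=O(\kappa k\log(p)\sigma^2)$. The exponent of $B/A$ in part 3 of Theorem 1.2 is therefore the right one.

## 4. Frames That Hide a Subspace

The D-RIP for $[D,\Omega^*]$ is harder to arrange than the D-RIP for $D$, because columns of $D$ may cancel columns of $\Omega^*$. The next lemma gives a criterion that excludes such cancellation.

**Lemma 4.1.** *Let $\Omega$ be invertible and let $M$ be an orthogonal projection. Suppose that all $s$-sparse $\alpha,\beta$ satisfy*
$$\|(I-M)D\alpha\|\le t\|D\alpha\|,\qquad\|(I-M)\Omega^*\beta\|\le t\|\Omega^*\beta\|,\qquad\|D\alpha\|\,\|\Omega^*\beta\|\ge2\|\alpha\|\|\beta\|.$$
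*Then $\delta_s\le4t^2$.*

*Proof:* Let $z=D\alpha+\Omega^*\beta$, $X=\|D\alpha\|$ and $Y=\|\Omega^*\beta\|$. Since $\langle D\alpha,\Omega^*\beta\rangle=\langle\alpha,\beta\rangle$, we have
$$\|z\|^2\ge X^2+Y^2-XY\ge(X+Y)^2/4.$$
Thus $0\le\|z\|^2-\|Mz\|^2=\|(I-M)z\|^2\le t^2(X+Y)^2\le4t^2\|z\|^2$. $\square$

Fix $s\ge1$ and a subspace $L\subseteq\mathbb R^n$. Let $N\ge16s(n+s)$ be a power of $16$, and let $P$ and $Q$ act on $\mathbb R^N$. Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix, whose entries are $\pm N^{-1/2}$. For $\alpha=(\alpha_1,\alpha_2)\in\mathbb R^{2N}$ put
$$\alpha^\pm=\alpha_1\pm H\alpha_2,\qquad r(\alpha)^2=\|P\alpha_1\|^2+\|\alpha_2\|^2.$$
The map $\alpha\mapsto(\alpha^+,\alpha^-)$ is $\sqrt2$ times an orthogonal map. Given invertible $N\times N$ matrices $F_+$ and $F_-$, define $D$ by the first formula below and let $\Omega=D^{-1}$. Then
$$D\alpha=(F_+\alpha^+,\,F_-\alpha^-),\qquad\Omega^*\beta=\tfrac12\big((F_+^{-1})^*\beta^+,\,(F_-^{-1})^*\beta^-\big).\tag{6}$$
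Here $p=d=2N$, and $B/A$ is the condition number of $\mathrm{diag}(F_+,F_-)$.

We will use $F_+$ to make $D$ large on sparse vectors, and $F_-$ to make $\Omega^*$ large on them. This works because a sparse vector is visible in both halves, by a variant of the uncertainty principle for incoherent bases [17].

**Lemma 4.2.** *Every $s$-sparse $\alpha$ satisfies $\|P\alpha^\pm\|^2\ge r(\alpha)^2/2$ and $\|\alpha^\pm\|^2\ge\|\alpha\|^2/2$.*

*Proof:* The entries of $H\alpha_2$ have magnitude at most $\sqrt{s/N}\|\alpha_2\|$. Its restriction to any $n+s$ coordinates therefore has norm at most $\|\alpha_2\|/4$. The space $L$ is supported on $n$ coordinates, and $P\alpha_1$ has at most $n+s$ non-zero entries. Hence
$$\|P\alpha^\pm\|^2\ge\|P\alpha_1\|^2+\tfrac{15}{16}\|\alpha_2\|^2-\tfrac12\|P\alpha_1\|\|\alpha_2\|\ge\tfrac12r(\alpha)^2.$$
The second claim is the case $L=\{0\}$. $\square$

## 5. Frame Lower Bounds

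We begin with adversarial noise.

**Theorem 5.1 (Hardness of Stable Recovery with Frames).** *For every integer $a\ge4$ there is $c_a>0$ with the following property. Let $\kappa$ and $0<\delta<1$ be rational constants with $c_a\kappa\sqrt\delta\ge1$. If a deterministic polynomial time algorithm has noise factor $c_a\kappa\sqrt\delta$ for $\mathcal P(\kappa,\delta,a)$, then P = NP. For a randomized algorithm the conclusion is NP = RP. This holds even if $\Omega$ is square and $M$ is the identity with one row deleted.*

The proof rests on the next lemma, which is proved in Appendix A. The use of a pair of formulas goes back to Even, Selman and Yacobi [18].

**Lemma 5.2.** *For every $a$ there are an integer $K\ge1$ and a polynomial time map with the following property. It takes two CNF formulas $\Phi_{+1},\Phi_{-1}$ to a perfect square $k$, a rational subspace $L\subseteq\mathbb R^n$, and rational vectors $b,g\in\mathbb R^n$ with $\|g\|\le1/2$. If $\Phi_j$ is satisfiable and $\Phi_{-j}$ is not, then:*

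*(a) some $w\in\{0,1\}^n$ with $k$ ones satisfies $Pw=b$ and $\langle g,w\rangle=j\sqrt k/K$;*

*(b) $|\langle g,v\rangle|\le K\|Pv\|$ for every $ak$-sparse $v$.*

*Proof of Theorem 5.1:* Set $c_a=1/(800K^2)$. Apply Lemma 5.2 to a pair of formulas of which only $\Phi_j$ is satisfiable. We show how the algorithm reveals $j$.

*The instance.* Put $s=ak$ and $\lambda=24/\kappa$, and choose a rational $\eta$ with
$$\frac{\sqrt\delta}{16K}\le\eta\le\frac{\sqrt\delta}{8K}.$$
The assumption $c_a\kappa\sqrt\delta\ge1$ gives $\lambda\le\eta\le1$. Let $N$ be the least power of $16$ such that
$$N\ge16s(n+s)\qquad\text{and}\qquad\theta:=\sqrt s\,N^{-1/4}\le\frac{\kappa\delta}{6144K^2}.\tag{7}$$
Then $\theta\le1/2$ and $\theta\le\eta^2/\lambda$. Property (b) remains true in $\mathbb R^N$, since the added coordinates do not affect $\langle g,v\rangle$ and can only increase $\|Pv\|$.

Write $H=H_0\otimes H_0$, where $H_0$ is the Sylvester–Hadamard matrix of order $\sqrt N$. Let $u$ be the last standard basis vector of $\mathbb R^{\sqrt N}$, and put $\phi=u\otimes H_0u$. This rational unit vector vanishes on the first $n$ coordinates, so it is orthogonal to $L$, $g$ and $w$. The entries of both $\phi$ and $H\phi=H_0u\otimes u$ have magnitude at most $N^{-1/4}$.

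With $P'=P-\phi\phi^*$, take in (6)
$$F_+=P'+\lambda Q+\eta\,\phi(\phi+g)^*,\qquad F_-=\frac\lambda{16}I.$$
Let $\psi=(\phi,0)$ and $M=I-\psi\psi^*$.

*The frame constants.* We have
$$F_+=(P'+\lambda Q+\eta\phi\phi^*)(I+\phi g^*).$$
The singular values of the first factor lie in $[\lambda,1]$, and those of the second lie in $[1/2,3/2]$. So those of $F_+$ lie in $[\lambda/2,3/2]$, and $B/A\le24/\lambda=\kappa$.

*The D-RIP.* Let $\alpha,\beta$ be $s$-sparse. By (6) and Lemma 4.2,
$$\|D\alpha\|\ge\frac{\lambda}{2\sqrt2}\|\alpha\|,\qquad\|\Omega^*\beta\|\ge\frac8{\sqrt2\,\lambda}\|\beta\|.\tag{8}$$
This gives the third condition of Lemma 4.1.

The projection $P$ leaves the coordinates in the support of $\phi$ unchanged. The Cauchy–Schwarz inequality therefore gives
$$|\langle\phi,\alpha^+\rangle|\le\theta\,r(\alpha).\tag{9}$$
Since $P'F_+=P'$, Lemma 4.2 and (9) imply
$$\|D\alpha\|^2\ge\|P'\alpha^+\|^2\ge(\tfrac12-\theta^2)\,r(\alpha)^2\ge\tfrac14r(\alpha)^2.$$
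Using (9), property (b) and $\|g\|\le1/2$, we obtain
$$|\langle\psi,D\alpha\rangle|=\eta\,|\langle\phi+g,\alpha^+\rangle|\le\eta\,(\theta+K+\tfrac12)\,r(\alpha)\le4K\eta\|D\alpha\|.$$
For $\Omega^*$, note that $F_+\phi=\eta\phi$. By (6), (9) and (8),
$$|\langle\psi,\Omega^*\beta\rangle|=\frac{|\langle\phi,\beta^+\rangle|}{2\eta}\le\frac{\theta\|\beta\|}{2\eta}\le\frac{\theta\lambda}{\eta}\|\Omega^*\beta\|\le\eta\|\Omega^*\beta\|.$$
Lemma 4.1 with $t=4K\eta$ now yields $\delta_{ak}\le64K^2\eta^2\le\delta$.

*The signal.* Let $x=D(w,0)$, so that $\|\Omega x\|_0=k$. Explicitly,
$$x=\Big(b+\lambda Qw+\eta\langle g,w\rangle\phi,\ \frac\lambda{16}w\Big).$$
Put $y=(b,0)$ and $\varepsilon=2\lambda\sqrt k$. Both can be computed without knowing $w$, and $\|y-Mx\|\le\varepsilon$. Moreover,
$$j\langle\psi,x\rangle=\frac{\eta\sqrt k}K=\frac{\eta}{2\lambda K}\,\varepsilon\ge\frac{\kappa\sqrt\delta}{768K^2}\,\varepsilon>c_a\kappa\sqrt\delta\,\varepsilon.$$
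Hence every $\hat x$ within distance $c_a\kappa\sqrt\delta\,\varepsilon$ of $x$ satisfies $\mathrm{sign}\langle\psi,\hat x\rangle=j$.

Now apply to the signal space the rational Householder reflection that sends $\psi$ to the last standard basis vector. It preserves $A$, $B$ and $\delta_{ak}$. After its zero row is removed, $M$ becomes the identity with one row deleted.

*Deciding satisfiability.* Given a formula, assign its variables one at a time. At each step, let $\Phi_{\pm1}$ be the two restrictions of the current formula, run the algorithm on the instance above, and keep the restriction indicated by the sign. If no sign is produced within the algorithm's time bound, choose arbitrarily.

If exactly one restriction is satisfiable, it is kept. If both are, the promise may fail, but either choice is good. So a satisfiable formula leads to a satisfying assignment, which we verify at the end. For a randomized algorithm, take a majority over polynomially many runs at each step. $\square$

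The same instances limit the denoising effect.

**Theorem 5.3 (Hardness of Denoising with Frames).** *Fix $a\ge4$, $C>0$ and $0<\zeta<1$, and let $e$ be white Gaussian noise with known variance $\sigma^2$. Unless NP = RP, no polynomial time algorithm achieves*
$$\|\hat x-x\|^2\le p^C(B/A)^{1-\zeta}\sigma^2$$
*with probability $2/3$ whenever $\|\Omega x\|_0\le k$ and $\delta_{ak}\le A/(4B)$.*

*Proof:* Use the previous construction with $\delta=1/(4\kappa)$. By (7), $p=2N$ does not depend on $\kappa$. We may therefore choose an integer $\kappa$, polynomial in $p$, such that
$$100p^C\kappa^{1-\zeta}\le c_a^2\kappa/4=c_a^2\kappa^2\delta.$$
Set $\sigma=10\varepsilon$ and give the algorithm a sample from $\mathcal N(y,\sigma^2I)$. By Pinsker's inequality, its total variation distance from $\mathcal N(Mx,\sigma^2I)$ is at most $\varepsilon/(2\sigma)=1/20$. Finite precision sampling adds a negligible error. Thus $\|\hat x-x\|\le c_a\kappa\sqrt\delta\,\varepsilon$ with probability at least $0.6$. A majority over fresh samples gives $j$, and we finish as before. $\square$

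We turn to the D-RIP condition itself.

**Theorem 5.4 (Hardness of Exact Recovery with Frames).** *Fix $a\ge4$ and $0<\zeta<1$. Unless NP = RP, no polynomial time algorithm recovers every $x$ with $\|\Omega x\|_0\le k$ from $y=Mx$ under the promise*
$$\delta_{ak}\le\frac AB\log^\zeta\frac BA.$$
*The same holds under the promise that $B/A\le p$ and $\delta_{ak}\le(A/B)^{1-\zeta}$.*

We need hard sparse recovery instances whose solution is unique in a quantitative sense. The following lemma is a stable real counterpart of [12]. It is proved in Appendix B.

**Lemma 5.5.** *For every $a$ there is a randomized polynomial time map from Exact Cover instances to an integer $k$, a rational subspace $L\subseteq\mathbb R^n$, a rational vector $b$, and a rational $\gamma\in(0,1]$ with $1/\gamma$ polynomially bounded. If the instance is solvable, then with at least inverse polynomial probability:*

*(a) there is a $k$-sparse $w$ with $Pw=b$, from which a solution can be computed in polynomial time;*

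*(b) $\|Pv\|\ge\gamma\|v\|$ for every $ak$-sparse $v$.*

*Proof of Theorem 5.4:* Suppose that (a) and (b) hold. Let $s=ak$, and let $\tau\ge4/\gamma$ be an integer. Take in (6)
$$F_+=\tau P+Q,\qquad F_-=F_+^{-1}=\tau^{-1}P+Q,$$
and let $M=\mathrm{diag}(P,P)$. Then $B/A=\tau^2$.

For $s$-sparse $\alpha$, property (b) gives $r(\alpha)\ge\gamma\|\alpha\|$. By Lemma 4.2,
$$\|D\alpha\|\ge\tau\|P\alpha^+\|\ge\frac{\tau\gamma}{\sqrt2}\|\alpha\|,\qquad\|(I-M)D\alpha\|=\|(Q\alpha^+,Q\alpha^-)\|\le\sqrt2\|\alpha\|.$$
Since $2\Omega^*\beta=(F_-\beta^+,F_+\beta^-)$, the same bounds hold for $2\Omega^*$, with the two halves exchanged. So Lemma 4.1 applies with $t=2/(\tau\gamma)$, and
$$\delta_{ak}\le\frac{16}{\gamma^2}\cdot\frac AB.\tag{10}$$

Let $\Lambda=\lceil(16/\gamma^2)^{1/\zeta}\rceil$. For the first promise take $\tau=2^\Lambda$, which has polynomially many bits. For the second take $\tau=\Lambda$ and $N\ge\tau^2$.

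The signal $x=D(w,0)$ has the known measurements $Mx=(\tau b,b/\tau)$. Recovering $x$ gives $w$, and hence an exact cover, which can be verified. Polynomially many independent trials place Exact Cover in RP. $\square$

### 5.1 Results' Optimality

Theorems 3.1 and 5.1 match up to a constant throughout the range covered by [1]. Theorem 5.4 determines the power of $A/B$ in the D-RIP condition. It does not exclude a condition $\delta_{4k}\le CA/B$ with a large constant $C$.

The same arguments show why the columns of $\Omega^*$ are needed in Definition 1.1. Suppose that the D-RIP of order $4k$ is assumed only for $D$, with a constant $\delta$. Inequalities (3) and (5) remain valid. For $\Delta=0$ they give $\|z\|^2\le\|Mz\|^2+3\kappa^2\delta\|z\|^2$, so $\delta\le1/(4\kappa^2)$ suffices for recovery.

Conversely, take $L$ from Lemma 5.5, with $D=\kappa P+Q$ and $M=P$. Every $4k$-sparse $\alpha$ satisfies $\|QD\alpha\|\le\|\alpha\|\le\|D\alpha\|/(\kappa\gamma)$, so $\delta\le(\kappa\gamma)^{-2}$. As above, recovery under $\delta\le\kappa^{-2}\log^\zeta\kappa$ is then impossible in polynomial time unless NP = RP. The critical power of $\kappa$ is thus $-2$ for the dictionary $D$ and $-1$ for the dictionary $[D,\Omega^*]$.

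## 6. Conclusion

Under the hypothesis of [1], and assuming P ≠ NP, the optimal noise factor for efficient recovery is of order $1+\kappa\sqrt\delta$. Analysis $\ell_1$-minimization attains it, while TDIHT with unit step size does not. Assuming NP ≠ RP, the hypothesis itself is optimal up to an arbitrarily small power of $\log\kappa$. We leave open whether exact recovery is already hard at $\delta_{4k}=C/\kappa$ for an absolute constant $C$, and how the optimal noise factor depends on the D-RIP order.

## Appendix A. Proof of Lemma 5.2

The linear encoding of label cover is in the style of [19]. Apply Theorem 2.3 to both formulas. By repeating edges uniformly, arrange that both instances have the same number $k$ of edges, and that $k$ is a perfect square.

Consider one of the instances. Assign a vector $m_u\in\mathbb R^q$ to every vertex $u$, in such a way that all these vectors have the same sum $\mu$, and
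$$m_{u'}(i')=\sum_{i\in\pi_f^{-1}(i')}m_u(i)\qquad\text{for every edge }f=(u,u')\text{ and every }i'\in[q].$$
Listing $m_u$ once for every edge $(u,u')$ gives a vector $\ell\in\mathbb R^{kq}$ with $\langle\mathbf 1,\ell\rangle=k\mu$. All vectors obtained in this way form a rational subspace, computable by linear algebra. Call the two subspaces $L_{+1}$ and $L_{-1}$, and their sums $\mu_{+1}$ and $\mu_{-1}$.

Put $n=2kq$, $K=2q$ and
$$L=\{\ell\in L_{+1}\oplus L_{-1}:\mu_{+1}+\mu_{-1}=0\},\qquad g=\frac{(\mathbf 1,-\mathbf 1)}{K\sqrt k}.$$
Then $\|g\|^2=1/(2q)\le1/4$. Let $b$ be the shortest vector of $L_{+1}\oplus L_{-1}$ with $\mu_{+1}+\mu_{-1}=1$, or $b=0$ if there is none.

*Part (a).* Take a labeling that satisfies all edges of instance $j$, and let $m_u$ be the indicator of the label of $u$. Use zero in the other instance. The resulting vector $w$ has $k$ ones, $\mu_j=1$ and $\mu_{-j}=0$. Thus $b$ is the shortest vector of $w+L$, which is $Pw$. Also $\langle g,w\rangle=j\sqrt k/K$.

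*Part (b).* We first show that a vector of $L_{-j}$ with sum $\mu\ne0$ has at least $(a+1)k$ entries of magnitude at least $|\mu|/q^2$.

Label each right vertex $u'$ by an index $i'$ with $|m_{u'}(i')|\ge|\mu|/q$. Label each left vertex $u$ by a uniformly random element of
$$S_u=\{i:|m_u(i)|\ge|\mu|/q^2\}.$$
On every edge $f=(u,u')$, some element of $\pi_f^{-1}(i')$ belongs to $S_u$. The edge is therefore satisfied with probability at least $1/|S_u|$. By soundness and convexity,
$$\frac1{a+1}\ge\frac1k\sum_{(u,u')}\frac1{|S_u|}\ge\frac k{\sum_{(u,u')}|S_u|},$$
which proves the claim.

Now let $v$ be $ak$-sparse and put $\ell=Qv\in L$. If $\mu_{-j}(\ell)\ne0$, then $v$ vanishes on at least $k$ of the large entries just counted. So in all cases
$$\|Pv\|=\|v-\ell\|\ge\sqrt k\,|\mu_{-j}(\ell)|/q^2.$$
Since $\mu_j(\ell)=-\mu_{-j}(\ell)$, we have $|\langle g,\ell\rangle|=\sqrt k\,|\mu_{-j}(\ell)|/q\le q\|Pv\|$. Hence $|\langle g,v\rangle|\le(q+\frac12)\|Pv\|\le K\|Pv\|$. $\square$

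## Appendix B. Proof of Lemma 5.5

We follow Bhattiprolu, Guruswami, Lee and Ren [20], who build on Austrin and Khot [21]. They test for rank one in the tensor square of the kernel of a random integer matrix. We need in addition a unique solution and polynomially stable estimates. Two published tools are used.

- *Probabilistic Sauer lemma* [22]. Let $\mathcal Z\subseteq\{0,1\}^{n_0}$ consist of vectors with $h$ ones, and suppose $|\mathcal Z|\ge h!\,n_0^{240r\sqrt h}$. Let $J\in\{0,1\}^{r\times n_0}$ have independent entries that equal $1$ with probability $1/(4hr)$. Then $\{0,1\}^r\subseteq J\mathcal Z$ with probability at least $0.9$.
- *Isolation lemma* [23]. Give the elements of $[n_0]$ independent uniform weights in $[2n_0]$. Then any fixed non-empty family of subsets has a unique lightest member with probability at least $1/2$.

Exact Cover asks for $\chi\in\{0,1\}^r$ with $C\chi=\mathbf 1$, where $C$ is a binary matrix with no zero column. Let $h$ be ten times the cube of the instance size, which we may assume is large. We write $X\lesssim Y$ if $X\le h^{O(1)}Y$, where the exponent depends only on $a$.

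**Step 1: a random matrix.** Put $n_0=h^{10200}$ and $W=h^{100}$. Let $G$ be a $100h\times n_0$ matrix with independent uniform entries in $[W]$. Independently, let $u_0\in\{0,1\}^{n_0}$ be uniform among the vectors with $h$ ones, and let $T$ be its support. With probability $1-o(1)$ the following holds.

> (∗) For $j=1,2$ and $|S|\le0.9jh$, every $j$-dimensional space of vectors supported on $S\cup T$ contains $v\ne0$ with $\|Gv\|\ge\|v\|$.

To see this, suppose that a space violates (∗), and enlarge $S$ to size exactly $0.9jh$. Choosing a minor of maximal magnitude gives a basis $v_1,\dots,v_j$ that has entries in $[-1,1]$ and equals the identity on $j$ pivot coordinates. Round the entries to multiples of $1/W$. Since $|S\cup T|\le3h$, the rounded vectors satisfy
$$\|G\tilde v_i\|_\infty\le\sqrt{3h}+3h/2\le3h.$$
For a fixed rounded basis, condition on the non-pivot columns of $G$. Each of the $100hj$ pivot entries must then fall in a prescribed set of at most $7h$ integers. A union bound over $S$ and the rounded bases bounds the failure probability by
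$$\Big(n_0^{0.9h}\,(3W)^{3h}\,(7h/W)^{100h}\Big)^j=\big(O(h^{-420})\big)^{jh}=o(1).$$

Define $t(u)=\langle\mathbf 1,u\rangle/h$, $\Theta u=u-t(u)u_0$ and $G'=G\Theta$. We claim that for $j=1,2$ and $|S|\le0.9jh$, every $j$-dimensional space $Y$ supported on $S$ contains $u\ne0$ with $\|G'u\|\ge\|u\|/\sqrt h$.

- If $T\not\subseteq S$, then $\|\Theta u\|\ge\mathrm{dist}(u,\mathbb Ru_0)\ge\|u\|/\sqrt h$ on $Y$. Apply (∗) to $\Theta Y$.
- If $T\subseteq S$, then $j=2$ and $|S\setminus T|\le0.8h$. Take a non-zero $u\in Y$ orthogonal to $u_0$, so that $\|\Theta u\|\ge\|u\|$. Apply (∗) with $j=1$ to the line through $\Theta u$.

For $u\in\ker G'$ we have $\|G'u_S\|=\|G'u_{S^c}\|\lesssim\|u_{S^c}\|$. Together with the claim, this gives:

- (K1) If $|S|\le0.9h$, then $\|u\|\lesssim\|u_{S^c}\|$ for all $u\in\ker G'$.
- (K2) If $|S|\le1.8h$, then some unit vector $z$ satisfies $\mathrm{dist}(u,\mathbb Rz)\lesssim\|u_{S^c}\|$ for all $u\in\ker G'$.

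For (K2), we may assume $|S|\ge2$. Take $z$ to be a right singular vector for the least singular value of the columns of $G'$ in $S$. By the claim and the Courant–Fischer theorem, the next singular value is at least $1/\sqrt h$.

**Step 2: a unique binary solution.** Let $\mathcal Z$ be the set of binary vectors $u$ with $h$ ones and $Gu=Gu_0$. There are at least $(n_0/h)^h$ binary vectors with $h$ ones, and $Gu$ takes at most $(hW)^{100h}$ values on them. Hence $|\mathcal Z|\ge h^{99h}/10$ with probability at least $0.9$. Since $r\le h^{1/3}$, this suffices for the probabilistic Sauer lemma. Draw $J$ as in that lemma.

If the instance is solvable, then with constant probability (∗) holds and some $u\in\mathcal Z$ satisfies $CJu=\mathbf 1$. For any such $u$, the non-negative integer vector $Ju$ must be binary, so it is an exact cover.

Draw isolation weights $\omega\in[2n_0]^{n_0}$, and guess the least total weight $\omega_0\in[2n_0h]$ uniformly. Write $Eu=f$ for the system
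$$\langle\mathbf 1,u\rangle=h,\qquad Gu=Gu_0,\qquad CJu=\mathbf 1,\qquad\langle\omega,u\rangle=\omega_0.$$
Its coefficients are polynomially bounded integers. With inverse polynomial probability, (∗) holds and the system has exactly one binary solution $\bar u$. We assume this from now on. Put
$$U=\{u:Eu=t(u)f\}\subseteq\ker G'.$$

**Step 3: an initial gap.** Let $V$ be a subspace that contains a binary vector $w$ with $k$ ones. Say that $(V,w)$ has *gap* $\rho>0$ if
$$\mathrm{dist}(v,\mathbb Rw)\lesssim\|v_{S^c}\|\qquad\text{for all }v\in V\text{ and }|S|<(1+\rho)k.\tag{11}$$
If $|S|<k$, then $w$ has a one outside $S$, and that coordinate controls the multiple of $w$ nearest to $v$. So (11) implies
$$\|v\|\lesssim\|v_{S^c}\|\qquad\text{for all }v\in V\text{ and }|S|<k.\tag{12}$$

Let $V_1$ consist of the symmetric matrices $X$ that have all columns in $U$ and satisfy $hX_{ii}=\sum_lX_{il}$ for every $i$. It contains $\bar u\bar u^*$, and we claim that this pair has gap $1/2$.

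Take $X\in V_1$ with $\|X\|=1$, a set $S$ with $|S|<1.5h^2$, and put $\xi=\|X_{S^c}\|$. We may assume that $\xi\le h^{-c_0}$ for a sufficiently large absolute constant $c_0$, since otherwise (11) is trivial.

Fewer than $1.8h$ rows contain more than $0.9h$ positions of $S$. By (K1), the remaining rows have total norm $\lesssim\xi$. Applying (K2) to the columns gives a unit vector $z$ with $\|(I-zz^*)X\|\lesssim\xi$. By symmetry, $\|X-czz^*\|\lesssim\xi$ for $c=z^*Xz$, and so $|c|\ge1/2$. With $t=t(z)$, the equations that define $V_1$ now give
$$\|Ez-tf\|\lesssim\xi,\qquad|z_i(z_i-t)|\lesssim\xi\quad\text{for all }i.$$
Some entry satisfies $|z_i|\ge n_0^{-1/2}$, which forces $|t|\ge n_0^{-1/2}/2$. For each $i$, one of $|z_i|$ and $|z_i-t|$ is at least $|t|/2$, so the other is $\lesssim\xi$. Thus $\|z-tu\|\lesssim\xi$ for some binary $u$, and consequently $\|Eu-f\|\lesssim\xi$. The vector $Eu-f$ is integral, so it vanishes, and $u=\bar u$. Therefore $\|X-ct^2\bar u\bar u^*\|\lesssim\xi$, as claimed.

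**Step 4: doubling the gap.** Suppose that $(V,w)$ has gap $\rho$. Let $V'$ be the space of symmetric matrices with all columns in $V$. We show that $(V',ww^*)$ has gap $2\rho$.

Take $X\in V'$, a set $S$ with $|S|<(1+2\rho)k^2$, and put $\xi=\|X_{S^c}\|$. Let $I_1$ be the set of rows with at least $k$ positions in $S$, and let $I_2$ be the set of rows with at least $(1+\rho)k$. Then $k|I_1|+\rho k|I_2|\le|S|$, so either $|I_1|<(1+\rho)k$ or $|I_2|<k$. Let $\Pi$ be the orthogonal projection onto $w^\perp$.

- If $|I_1|<(1+\rho)k$, the rows of $X$ outside $I_1$ have total norm $\lesssim\xi$ by (12). Applying (11) to the columns gives $\|\Pi X\|\lesssim\xi$.
- If $|I_2|<k$, the rows of $X\Pi$ outside $I_2$ have total norm $\lesssim\xi$ by (11). The columns of $X\Pi$ lie in $V$, so (12) gives $\|X\Pi\|\lesssim\xi$.

By symmetry $\|\Pi X\|=\|X\Pi\|$. In both cases,
$$\mathrm{dist}(X,\mathbb Rww^*)\le\|\Pi X\|+\|X\Pi\|\lesssim\xi.$$

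**Step 5: the output.** A number of doublings that depends only on $a$ gives a pair $(V,w)$ with gap at least $a$, in a space of polynomial dimension $n$. The vector $w$ is a tensor power of $\bar u$, so it has a known number $k$ of ones and it determines the cover $J\bar u$.

Put $L=V\cap\mathbf 1^\perp$. Let $b$ be the shortest vector of $\{v\in V:\langle\mathbf 1,v\rangle=k\}$, or zero if this set is empty. Under our assumption the set equals $w+L$, so $b=Pw$. This proves (a).

Let $v$ be $ak$-sparse with support $S$, and put $\ell=Qv$. Then $\|\ell_{S^c}\|\le\|Pv\|$. By (11), $\ell=cw+v'$ with $\|v'\|\lesssim\|Pv\|$. Since $\langle\mathbf 1,\ell\rangle=0$, we also have $|c|\lesssim\|v'\|$. Hence $\|v\|\le\|\ell\|+\|Pv\|\lesssim\|Pv\|$. This is (b), with $\gamma$ a fixed negative power of $h$. $\square$
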